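# Implicit Meta-Learning with a Convex Inner Problem Is Feature Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization-based meta-learning adapts all the weights of a network, in the hope that the network can acquire the features a new task needs. Implicit MAML (iMAML) makes long adaptation affordable, and its guarantees assume that the proximally regularized inner problem is strongly convex. We determine what this assumption costs. For binary classification and every architecture, we prove that such a learner is matched by a linear classifier on frozen, task-independent features. If the initial predictions are unbiased and iMAML attains cross-entropy $F$, the linear classifier has error at most $3.48F$. Under label noise and a shared input distribution, no condition on the initialization is needed: excess cross-entropy $\delta$ gives linear error $O(\sqrt\delta)$, with margin $\Omega(1/\sqrt\kappa)$, where $\kappa$ is the inner condition number. Consequently, there are tasks that one step of MAML learns with $n$ parameters and $O(n\log n)$ examples, on which every strongly convex iMAML learner needs $\kappa=\Omega(2^n)$, whatever its size and number of examples. The proofs rest on a sharp, dimension-free separation theorem for two convex sets that cover a ball.

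## 1 Introduction

A basic question about meta-learning is what adaptation accomplishes. One family of methods learns a representation once and fits only a linear head to each task [4, 5]. Another, exemplified by model-agnostic meta-learning (MAML) [2], fine-tunes the whole network, and can in principle build new features from the data of the task [6]. Raghu et al. [3] phrased the alternative as "rapid learning or feature reuse", and found experimentally that reuse dominates on standard benchmarks.

The iMAML algorithm of Rajeswaran, Finn, Kakade and Levine [1] was designed to scale the second family to long inner loops. It defines the adapted parameters as the minimizer of the training loss plus a proximal penalty. The penalty is assumed strong enough to make this objective strongly convex. An accurate meta-gradient then costs $\tilde O(\sqrt\kappa)$ gradient evaluations and constant memory. The authors present adaptation of the full network as an advantage over last-layer methods, and suggest that the explicit penalty is more expressive than MAML's early stopping. Our goal is to find out whether these advantages survive the assumption that makes the method provably efficient.

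The answer does not follow from linearization. Convexity of the regularized objective still allows the nonlinear part of the network to change the loss by as much as the proximal penalty itself, which can be comparable to the whole improvement due to adaptation. Indeed, we will exhibit strongly convex learners with a constant advantage on tasks where no kernel of bounded norm has one.

Our main contribution is to show that this nonlinear power ends at an exact level of confidence. **Every sufficiently confident prediction of a convex iMAML learner is also made by a linear head on one fixed feature map.** This has three consequences.

First, a convex iMAML learner with small loss and bounded initial logits can be replaced by a support vector machine on frozen features, at a constant-factor cost in error. Second, for noisy tasks with a shared input distribution, a similar replacement is possible for every initialization, regularization strength and number of shots. Third, MAML and strongly convex iMAML are exponentially separated. To our knowledge, these are the first such results that hold for all architectures. They extend to learned matrix-valued penalties.

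## 2 Problem Formulation and Notations

We first recall the few-shot setting, and then define the two kinds of learner that we compare.

### 2.1 Few-Shot Classification and iMAML

A task is a distribution on $\mathcal X\times\{\pm1\}$, drawn from a task distribution $P(\mathcal T)$. To avoid measurability issues, we take $\mathcal X$ and the set of tasks to be finite. No bound depends on their sizes.

A model assigns a logit $h_\phi(x)\in\mathbb R$ to each input, with parameters $\phi\in\mathbb R^d$. The loss on $(x,y)$ is $\ell(yh_\phi(x))$, where $\ell(t)=\log(1+e^{-t})$. All logarithms are natural.

Let $S$ consist of $K$ independent examples from a task, and let $\hat{\mathcal L}_S$ be the average loss on $S$. Given meta-parameters $\theta$ and $\lambda>0$, iMAML adapts by
$$
\phi_S=\operatorname*{argmin}_{\phi}\,G_S(\phi),\qquad G_S(\phi)=\hat{\mathcal L}_S(\phi)+\frac\lambda2\|\phi-\theta\|^2 .
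$$
Its meta-objective is $F(\theta)=\mathbb E\,\ell(yh_{\phi_S}(x))$. The expectation is over the task, $S$, and a fresh example from the same task. One-step MAML instead adapts to $\theta-\alpha\nabla\hat{\mathcal L}_S(\theta)$.

### 2.2 Convexity of the Inner Level

**Assumption 1.** For every $S\in(\mathcal X\times\{\pm1\})^K$, the function $G_S$ is $\mu$-strongly convex and $\beta$-smooth. We write $\kappa=\beta/\mu$.

This is the second item of Assumption 2 in [1], imposed on all training sets. With noisy labels, every training set over the support of the inputs has positive probability. In that case Assumption 1 says exactly that the condition of [1] holds almost surely. We assume nothing else about the model. In particular, its loss need not be convex.

We say that the learner has **budget** $\Delta>0$ if $\frac\lambda2\|\phi_S-\theta\|^2\le\Delta$ almost surely. Since $G_S(\phi_S)\le G_S(\theta)$, any bound on the initial training loss is a budget. Thus $\log2+\max_x|h_\theta(x)|$ is always a budget, and an **unbiased** initialization, $h_\theta\equiv0$, has budget $\log 2$.

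### 2.3 Linear Heads on Frozen Features

A frozen feature map is a function $\psi:\mathcal X\to\mathbb R^{d+1}$ that depends on neither the task nor its training set. We write $\|\psi\|=\max_x\|\psi(x)\|$. A head is a vector $v$ with $\|v\|\le1$. On $(x,y)$ it errs if $y\langle v,\psi(x)\rangle\le0$, and its hinge loss is $(1-y\langle v,\psi(x)\rangle)_+$. The hinge loss bounds the error, and $1/\|\psi\|$ plays the role of the margin.

## 3 From iMAML to a Linear Head

We fix an input $x$ and look at the parameter vectors that classify it confidently. If those predicting $+1$ and those predicting $-1$ lie on opposite sides of a hyperplane, the coefficients of that hyperplane can serve as the features of $x$. The adapted parameters then serve as the head.

### 3.1 Feature Construction

Write $\ell_y(\phi)=\ell(yh_\phi(x))$. For a center $c\in\mathbb R^d$ and $\Delta>0$, put
$$
\mathcal B=\Big\{\phi:\frac\lambda2\|\phi-c\|^2\le\Delta\Big\},\qquad \tau(\Delta)=-\log\Big(1-\tfrac12e^{-\Delta}\Big).
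$$
Let $r$ be the radius of $\mathcal B$. For $\phi\in\mathcal B$, define the head $v(\phi)=\frac1{\sqrt2}\big(1,\frac{\phi-c}{r}\big)$.

**Lemma 1.** (Confident predictions are linearly separable) *Under Assumption 1, for every $x$, $c$ and $\Delta$, the sets*
$$
A_y=\{\phi\in\mathcal B:\ \ell_y(\phi)<\tau(\Delta)\},\qquad y=\pm1,
$$
*have disjoint convex hulls. This is false for every threshold larger than $\tau(\Delta)$.*

Jensen's inequality alone gives the threshold $\log2-\Delta$. That is useless for an unbiased initialization, where $\Delta=\log2$. In this case Lemma 1 gives $\tau=\log(4/3)$, so every prediction made with probability above $3/4$ is a linear one.

To train a head by convex optimization, we also need a margin and some control of the unconfident predictions.

**Lemma 2.** (Pointwise domination) *Under Assumption 1, fix $c$, $\Delta$ and $0\le t<\tau(\Delta)$, and let $C=32(1+\Delta)/(\tau(\Delta)-t)^2$. There is a frozen feature map with $\|\psi\|\le22C\sqrt{1+2\Delta\kappa}$ such that, for all $x$, $y$ and $\phi\in\mathcal B$,*
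$$
\big(1-y\langle v(\phi),\psi(x)\rangle\big)_+\ \le\ C\,\big(\ell(yh_\phi(x))-t\big)_+ .
$$

The features come from a separation argument. They need not be the tangent features or the penultimate layer of the network, and we do not claim that they are cheap to evaluate. Our results concern what can be represented and learned.

### 3.2 Theory

Table 1 compares our results with earlier conditions under which fixed features are known to help.

**Table 1.** What the success of a learner implies for fixed features.

| Learner | Conclusion |
|---|---|
| Lazy training, in a scaling limit [7] | The tangent kernel gives the same predictions |
| Gradient descent from an unbiased initialization [8] | The tangent kernel has an inverse-polynomial edge, and possibly no more |
| Convex losses with minimum zero, for all input distributions [9] | Exact representation by halfspaces |
| Convex iMAML, unbiased initialization (this work) | Linear error at most $3.48F$ |
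| Convex iMAML, noisy tasks, any initialization (this work) | Linear error $O(\sqrt\delta)$ at excess loss $\delta$ |

Our first theorem holds for every task distribution.

**Theorem 1.** (Feature reuse) *Suppose Assumption 1 holds and the learner has budget $\Delta$. Take $c=\theta$.*

*(a) For some frozen feature map, the head $v(\phi_S)$ has expected test error at most $F(\theta)/\tau(\Delta)$. For an unbiased initialization this is at most $3.48F(\theta)$.*

*(b) Let $C_\Delta=32(1+\Delta)/\tau(\Delta)^2$. For some frozen feature map with $\|\psi\|\le22C_\Delta\sqrt{1+2\Delta\kappa}$, the head $v(\phi_S)$ has expected test hinge loss at most $C_\Delta F(\theta)$.*

Part (b) does not involve $d$, so it is informative for arbitrarily overparameterized models. It also allows the head to be trained without the original network.

**Corollary 1.** (An SVM head suffices) *Suppose Assumption 1 holds and the initialization is unbiased. There are frozen features on which a soft-margin SVM, trained on $m$ examples of a new task, has expected error $O\big(F(\theta)+\sqrt{\kappa/m}\big)$. The implied constant is absolute.*

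A meta-learner might try to escape Theorem 1 by choosing an initialization with a very large loss, and hence a large budget. Our main theorem shows that this does not help in the following setting.

**Definition 1.** ($\eta$-noisy task distribution) All tasks share an input distribution $P_X$. Each task has a target $f:\mathcal X\to\{\pm1\}$, and each label equals $f(x)$ flipped independently with probability $\eta$. The targets $f$ and $-f$ are equally likely.

The last condition holds whenever class names are assigned at random, as they are in the usual few-shot protocol. No learner has loss below the entropy $H(\eta)=-\eta\log\eta-(1-\eta)\log(1-\eta)$.

**Theorem 2.** (Feature reuse from any initialization) *For each $\eta\in(0,0.15]$ there is a constant $C_\eta$ with the following property. Take any $\eta$-noisy task distribution, and any model, $\theta$, $\lambda$ and $K$ satisfying Assumption 1. Suppose $F(\theta)\le H(\eta)+\delta$ with $\delta>0$. Then there are a frozen feature map with $\|\psi\|\le C_\eta\sqrt\kappa$ and heads $v_f$ such that*
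$$
\mathbb E_f\,\mathbb E_{x\sim P_X}\big(1-f(x)\langle v_f,\psi(x)\rangle\big)_+\ \le\ C_\eta\sqrt\delta .
$$

The reason is that calibrated predictions limit how far apart the adapted parameters can be. Up to reversing the labels, most of them lie in one ball with $\Delta\approx\frac12\log(1/\eta)$, although this ball may be far from $\theta$. A near-optimal prediction gives the wrong label probability about $\eta$. That is below the level $\frac12e^{-\Delta}\approx\frac12\sqrt\eta$ at which Lemma 1 applies.

The heads in Theorem 2 can be learned from $m$ noisy examples, with additional error $O_\eta(\sqrt{\kappa/m})$. Appendix A explains this and gives other extensions. The proofs of the results above are in Appendix C.

## 4 Separation Results and Discussion

We now address three questions. (1) Is MAML subject to the same limitation? (2) Is the cause the proximal penalty or the convexity? (3) Can a convex learner do anything that frozen features cannot? The proofs are in Appendix D.

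For (1), we use a variant of the hinted parity problems of [8, 11]. Let $\mathcal X$ consist of the subsets of $\{1,\dots,n\}$ of odd size. With probability $1/2$ the input is a uniform singleton, and otherwise it is uniform on $\mathcal X$. A task is indexed by a uniform $s\in\{\pm1\}^n$. It has target $f_s(x)=\prod_{i\in x}s_i$ and noise rate $\eta$. Since $f_{-s}=-f_s$, this task distribution is $\eta$-noisy.

**Theorem 3.** (Exponential separation) *Fix $\eta\in(0,0.15]$. There are $\delta_\eta,c_\eta>0$ such that the following hold for these tasks and every $n$.*

*(a) For a smooth model with $n$ parameters and an unbiased initialization, one-step MAML has meta-objective at most $H(\eta)+n\,e^{-K/(120n)}\log(1/\eta)$.*

*(b) For every model, $\theta$, $\lambda$ and $K$ satisfying Assumption 1, if $F(\theta)\le H(\eta)+\delta_\eta$, then $\kappa\ge c_\eta2^n$.*

The order $2^n$ is attained by a lookup table with enough examples. On these tasks, therefore, no architecture improves on the condition number of a lookup table by more than a constant factor, and the $\tilde O(\sqrt\kappa)$ guarantee of [1] is exponential.

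For (2), take the model in part (a) with $\lambda=o(1/n)$. Every global minimizer of its proximal objective, which is now nonconvex, is near-optimal in expectation with polynomially many examples. The obstruction is convexity.

For (3), a convex learner can learn arbitrary targets up to the confidence threshold of Lemma 1.

**Proposition 1.** (Nonlinear learning up to the threshold) *For every $\Delta>0$ and $\epsilon\in(0,1)$ there are $K$ and $\kappa_0$ with the following property. Let $f_1,\dots,f_d$ be any targets on a finite set with any input distribution. Let task $s$ produce a special tag example $(s,+1)$ with probability $\epsilon$, and $(x,f_s(x))$ otherwise. Then some learner satisfies Assumption 1 with $\kappa\le\kappa_0$, has budget $\Delta$, and achieves $F(\theta)\le\tau(\Delta)+\epsilon$.*

If the targets are the parities under the uniform distribution, any feature map of bounded norm has average hinge loss at least $1-\epsilon-o(1)$ as $n\to\infty$. Hence the constant in Theorem 1(b) must be at least $1/\tau(\Delta)\ge e^\Delta$. For general task distributions, the exponential dependence on the budget is necessary.

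## 5 Related Work

Meta-learning with a proximal inner level has been analyzed statistically for linear predictors [14], and from the viewpoint of optimization in [1, 15]. Finn and Levine [6] proved that MAML is a universal approximator of learning rules. Collins et al. [16] showed that MAML learns a shared linear representation during meta-training, whereas we study what adaptation can add to the best shared representation. Saunshi et al. [10] separated convex from nonconvex meta-learning. Their convex learner is linear regression on the raw inputs, and their nonconvex learner adapts only a linear head. Our lower bound covers both kinds of adaptation, along with every other architecture whose regularized objective satisfies Assumption 1.

Wide or suitably rescaled networks are close to their linearizations [7, 20]. Those arguments need the nonlinearity to be negligible, and Proposition 1 shows that it need not be under Assumption 1. Many works separate gradient descent from fixed features [8, 11, 13], and [12] studies the complexity measures behind such lower bounds. The hinted parities and the orthogonality calculation in Theorem 3 follow this literature. The new step is the reduction of every convex learner to fixed features.

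Two results are closest to ours. Malach et al. [8] showed that the success of gradient descent from an unbiased initialization implies a weak edge for the tangent kernel, and that no more is true in general. Chornomaz, Moran and Waknine [9] showed that an exact, distribution-free reduction of a finite concept class to stochastic convex optimization yields a representation by halfspaces. That result corresponds to the case $\lambda=0$ of our question, where the sublevel sets of the losses are themselves convex. In our setting the losses are nonconvex, the regularized losses do not vanish at the solution, and learning is only approximate and on a given distribution.

## 6 Conclusion

We have shown that, when its inner problem is convex on all training sets, an accurate iMAML classifier is essentially a linear head on frozen features. Learning new features confidently requires leaving the conditions of our theorems. This does not invalidate implicit differentiation, whose Jacobian formula needs only a nondegenerate local minimum. Nor do we claim that the networks in the experiments of [1] satisfy Assumption 1. Two directions remain open.

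**Weaker landscape conditions.** Our proofs use convexity on every training set. They do not cover convexity on typical training sets only, or benign nonconvex landscapes. Such conditions are natural candidates for a theory of implicit meta-learning that includes feature learning.

**More classes and other losses.** Appendix A treats $N$ classes when each pair of classes gives a convex problem. We do not know the right analogue when only the full softmax objective is convex, and we have not treated regression.

## Appendix A. Extensions to Related Algorithms

**Matrix-valued regularization.** Suppose the penalty is $\frac12(\phi-\theta)^\top\Lambda(\phi-\theta)$, as proposed in [1], and Assumption 1 holds. The argument for Fact 2 below, applied along an eigenvector, gives $\mu\le\lambda_{\min}(\Lambda)$. In the coordinates $\Lambda^{1/2}\phi$ we have $\lambda=1$, and the objectives are convex with smoothness at most $\beta/\lambda_{\min}(\Lambda)\le\kappa$. Our proofs use only convexity and the bound $\beta/\lambda\le\kappa$. Theorems 1, 2 and 3(b) therefore hold with the same $\kappa$.

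**More than two classes.** Suppose there are $N$ logits, and each difference $h^a-h^b$ has a convex regularized binary loss on every example. By Fact 4, it suffices that these differences have $\lambda$-Lipschitz gradients. Apply the construction of Theorem 1(a) to each pair of classes. The softmax loss for label $y$ is at least $\ell(h^y-h^b)$ for every $b\neq y$. So if the softmax loss is below $\tau(\Delta)$, then $y$ wins all its pairwise comparisons. The one-versus-one linear classifier thus has error at most $F(\theta)/\tau(\Delta)$. For uniform initial predictions, $\Delta=\log N$ and the bound is at most $2N F(\theta)$.

**Training a head on noisy labels.** We use the correction of [17]. Let $g(y)$ be a subgradient of the hinge loss for label $y$. For an observed label $y$, the vector $\frac{(1-\eta)g(y)-\eta g(-y)}{1-2\eta}$ has conditional mean $g(f(x))$ and norm at most $\|\psi\|/(1-2\eta)$. Averaged projected stochastic gradient descent on the unit ball [18, Chapter 14] therefore has expected excess clean hinge loss $O_\eta(\|\psi\|/\sqrt m)$.

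## Appendix B. Preliminaries

Fix $x$. Apply Assumption 1 to $K$ copies of $(x,y)$. It shows that $\ell_y+\frac\lambda2\|\cdot-c\|^2$ is $\mu$-strongly convex and $\beta$-smooth for $c=\theta$. The same holds for every $c$, since changing $c$ adds an affine function. Also,
$$
e^{-\ell_+}+e^{-\ell_-}=1,\qquad\text{so}\qquad\min(\ell_+,\ell_-)\le\log2. \tag{1}
$$

**Fact 1.** If $\phi$ is a finitely supported random vector with mean $\bar\phi$, then
$$\ell_y(\bar\phi)\le\mathbb E\,\ell_y(\phi)+\tfrac\lambda2\mathbb E\|\phi-\bar\phi\|^2 .$$
This is Jensen's inequality with $c=\bar\phi$.

**Fact 2.** We have $\mu\le\lambda$, and hence $\beta/\lambda\le\kappa$. Otherwise both $\ell_+$ and $\ell_-$ would be strongly convex and tend to infinity along a line, contradicting (1).

**Fact 3.** For all $\phi$ and $w$,
$$\ell_y(\phi+w)\le\ell_y(\phi)+\sqrt{2\beta\ell_y(\phi)}\,\|w\|+\tfrac\beta2\|w\|^2 .$$
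Indeed, $\ell_y$ satisfies the quadratic upper bound with constant $\beta$. Since $\ell_y\ge0$, minimizing that bound gives $\|\nabla\ell_y\|^2\le2\beta\ell_y$.

**Fact 4.** If $\Gamma:\mathbb R\to\mathbb R$ is convex and $1$-Lipschitz, and $z$ has a $\lambda$-Lipschitz gradient, then $\Gamma\circ z+\frac\lambda2\|\cdot\|^2$ is convex. To see this, write $\Gamma$ as a supremum of affine functions with slopes in $[-1,1]$.

We also use three standard results.

- **Sandwich theorem** (a consequence of separation; see [19]). If a finite concave function lies below a finite convex function on an open convex set, then an affine function lies between them.
- **Minimax theorem** [19]. For a continuous concave-convex function on a product of nonempty compact convex sets, the max-min equals the min-max.
- **Regularized risk minimization** [18, Corollary 13.8]. For a convex $B$-Lipschitz loss with risk $L$, minimize the empirical risk on $m$ examples plus $\lambda_0\|v\|^2$. The minimizer $\hat v$ satisfies $\mathbb EL(\hat v)\le L(v)+\lambda_0\|v\|^2+2B^2/(\lambda_0m)$ for every fixed $v$.

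## Appendix C. Proofs

We begin with the geometric statement behind all the results. The normalization in its proof is the classical one for inversive coordinates of spherical caps.

**Lemma 3.** (Two convex sets covering a ball) *Let $U$ be the closed unit ball of a Euclidean space of dimension at least two. Let $C_+,C_-$ be closed convex sets with $\sqrt2\,U\subseteq C_+\cup C_-$. Then $U\setminus C_-$ and $U\setminus C_+$ have disjoint convex hulls.*

*Proof.* Suppose not. Then there are independent, finitely supported random vectors $p\in U\setminus C_-$ and $q\in U\setminus C_+$ with a common mean $m$. Their supports are disjoint, because $C_+\cup C_-$ covers $U$.

For each value of $p$, choose a unit vector $e_p$ such that the halfspace $H_p=\{z:\langle e_p,z-p\rangle\ge0\}$ misses $C_-$. Define $\vartheta_p\in[\pi/4,3\pi/4]$ by $\langle e_p,p\rangle=\sqrt2\cos\vartheta_p$. Then $H_p$ meets the sphere of radius $\sqrt2$ in the closed cap of angular radius $\vartheta_p$ around the direction $e_p$. Put
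$$
a_p=\frac{e_p}{\sin\vartheta_p},\qquad t_p=\cot\vartheta_p,\qquad\text{so that}\qquad\langle a_p,p\rangle=\sqrt2\,t_p,\quad\|a_p\|^2=1+t_p^2 .
$$
Define $e_q,H_q,\vartheta_q,a_q,t_q$ in the same way, with $H_q$ missing $C_+$.

A point of $H_p\cap H_q$ lies in neither convex set, so the two caps are disjoint. Hence the angle between $e_p$ and $e_q$ exceeds $\vartheta_p+\vartheta_q$. Otherwise a shortest arc between the centers would contain a point of both caps. It follows that $\vartheta_p+\vartheta_q<\pi$, and that
$$
t_p+t_q=\frac{\sin(\vartheta_p+\vartheta_q)}{\sin\vartheta_p\sin\vartheta_q}>0,\qquad
\langle a_p,a_q\rangle<\frac{\cos(\vartheta_p+\vartheta_q)}{\sin\vartheta_p\sin\vartheta_q}=t_pt_q-1 .
$$
Expanding the square gives $\|a_p+a_q\|<t_p+t_q$. There are finitely many pairs, so for some $\varrho\in(0,1)$,
$$
\|a_p+a_q\|\le\varrho\,(t_p+t_q)\qquad\text{for all }p,q. \tag{2}
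$$

Let $z=p+q-m$. By independence, $\mathbb E\langle a_p,q-m\rangle=\mathbb E\langle a_q,p-m\rangle=0$. Therefore
$$
\mathbb E\langle a_p+a_q,z\rangle=\sqrt2\,\mathbb E(t_p+t_q). \tag{3}
$$
On the other hand, $\mathbb E[\|z\|^2\mid p]=\|p\|^2+\mathbb E\|q-m\|^2\le2$, and likewise $\mathbb E[\|z\|^2\mid q]\le2$.

Let $t_0=\min_pt_p$. Both $t_p-t_0$ and $t_q+t_0$ are nonnegative. Using (2), and then conditioning on $p$ in the first term and on $q$ in the second,
$$
\mathbb E\langle a_p+a_q,z\rangle\le\varrho\,\mathbb E\big[(t_p-t_0)\|z\|\big]+\varrho\,\mathbb E\big[(t_q+t_0)\|z\|\big]\le\varrho\sqrt2\,\mathbb E(t_p+t_q).
$$
Since $\mathbb E(t_p+t_q)>0$, this contradicts (3). ∎

**Proof of Lemma 1.** Translate and rescale so that $\mathcal B$ is the unit ball. Then $\ell_y+\Delta\|\cdot\|^2$ is convex. In $\mathbb R^{d+1}$, consider the closed convex sets
$$
C_y=\big\{(\phi,s):\ \ell_y(\phi)+\Delta(\|\phi\|^2+s^2)\le\log2+2\Delta\big\}.
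$$
By (1), they cover the ball of radius $\sqrt2$.

Let $\phi\in A_y$. By (1), the condition $\ell_y(\phi)<\tau(\Delta)$ is equivalent to $\ell_{-y}(\phi)>\log2+\Delta$. So the two unit vectors $(\phi,\pm\sqrt{1-\|\phi\|^2})$ lie outside $C_{-y}$. Their midpoint is $(\phi,0)$. Thus
$$\operatorname{conv}(A_y)\times\{0\}\subseteq\operatorname{conv}(U\setminus C_{-y}),$$
and Lemma 3 gives the claim. Sharpness is proved at the end of Appendix D. ∎

**Proof of Lemma 2.** Fix $x$. Put $\gamma=\tau(\Delta)-t\in(0,1)$, $E_y=(\ell_y-t)_+$, and $b=2/C=\gamma^2/(16(1+\Delta))$.

*Step 1: a robust form of Lemma 1.* We claim that if $\nu$ is a finitely supported distribution on $\mathcal B$ with $\mathbb E_\nu E_y<b$, then its mean lies in $\operatorname{conv}(A_y)$.

Call a point good if $E_y\le\gamma/2$ there, and bad otherwise. The bad points have total mass $\epsilon\le2b/\gamma<1$. For each good $\phi$, form the distribution $\nu_\phi$ that keeps the bad part of $\nu$ and moves all the remaining mass to $\phi$. Let $\tilde\phi\in\mathcal B$ be its mean.

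The variance of $\nu_\phi$ is at most its second moment about $\phi$, which is at most $4r^2\epsilon$. Fact 1 gives
$$
\ell_y(\tilde\phi)\le t+\frac\gamma2+b+4\Delta\epsilon\le t+\frac\gamma2+\frac{b(\gamma+8\Delta)}{\gamma}<t+\gamma .
$$
So $\tilde\phi\in A_y$. Averaging $\tilde\phi$ over $\phi\sim\nu(\cdot\mid\text{good})$ gives the mean of $\nu$, which proves the claim.

*Step 2: an affine function.* For $\phi\in\mathcal B$, let $\check E_y(\phi)$ be the infimum of $\mathbb E_\nu E_y$ over finitely supported $\nu$ on $\mathcal B$ with mean $\phi$. This function is convex, and $0\le\check E_y\le E_y$.

By Step 1 and Lemma 1, $\check E_+$ and $\check E_-$ are never both below $b$. Hence $1-C\check E_+\le C\check E_--1$. The sandwich theorem on the interior of $\mathcal B$, followed by continuity of $E_\pm$, gives an affine $u$ with
$$
y\,u(\phi)\ge1-CE_y(\phi)\qquad\text{for all }\phi\in\mathcal B,\ y=\pm1. \tag{4}
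$$
Set $\psi(x)=\sqrt2\,(u(c),\,r\nabla u)$. Then $\langle v(\phi),\psi(x)\rangle=u(\phi)$, so (4) is the required inequality.

*Step 3: the norm.* The logit $h_\phi(x)=\ell_-(\phi)-\ell_+(\phi)$ is continuous in $\phi$. Suppose first that it has no zero on $\mathcal B$, so that it has a constant sign $y_0$. Then $\ell_{-y_0}>\log2>\tau(\Delta)$ on $\mathcal B$, and $CE_{-y_0}\ge C\gamma\ge2$. We may therefore take $u\equiv y_0$ in (4), which satisfies the norm bound.

Otherwise, let $\phi_0\in\mathcal B$ be a zero, so that $\ell_\pm(\phi_0)=\log2$. Let $r_1=\min(r,\beta^{-1/2})$. By Fact 3, $\ell_\pm\le3$ within distance $r_1$ of $\phi_0$. By (4), $|u|\le3C$ at the points of $\mathcal B$ within that distance. These points include a ball of radius $r_1/2$, so $\|\nabla u\|\le6C/r_1$. By Fact 2, $r^2\beta=2\Delta\beta/\lambda\le2\Delta\kappa$. Hence
$$
r\|\nabla u\|\le6C\sqrt{1+2\Delta\kappa},\qquad|u(c)|\le3C+r\|\nabla u\| .
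$$
Therefore $\|\psi(x)\|\le15\sqrt2\,C\sqrt{1+2\Delta\kappa}\le22C\sqrt{1+2\Delta\kappa}$. ∎

**Proof of Theorem 1.** (a) Only finitely many vectors $\phi_S$ occur, and they all lie in $\mathcal B$. For each $x$, those in $A_+$ and those in $A_-$ have disjoint compact convex hulls by Lemma 1. Choose an affine $u$ that is positive on the first group and negative on the second. Define $\psi(x)$ from $u$ as in Step 2 above. The head $v(\phi_S)$ can then err on $(x,y)$ only if $\ell(yh_{\phi_S}(x))\ge\tau(\Delta)$. Markov's inequality gives the bound, and $1/\log(4/3)<3.48$.

(b) Apply Lemma 2 with $t=0$ and take expectations. ∎

**Proof of Corollary 1.** Take the features of Theorem 1(b) with $\Delta=\log2$. For each task, use the comparator $\mathbb E_S\,v(\phi_S)$, which has norm at most one. By convexity, its hinge risk averaged over tasks is at most $C_\Delta F(\theta)$. The bound for regularized risk minimization, with $B=\|\psi\|$ and $\lambda_0=B\sqrt{2/m}$, adds $\sqrt8\,\|\psi\|/\sqrt m=O(\sqrt{\kappa/m})$. ∎

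**Proof of Theorem 2.** An episode is a pair $\omega=(f,S)$. Write $P$ for its law and $\phi_\omega=\phi_S$. Let $\bar\omega$ be the episode obtained by negating $f$ and all the labels in $S$. This involution preserves $P$.

*Step 1: constants.* Put
$$
M=\log\frac{1-\eta}{\eta},\qquad a=\frac{\ell(M)+\ell(-M)}2=-\frac12\log\big(\eta(1-\eta)\big),
$$
$$
j(s)=-\log(1-e^{-s}),\qquad\Delta_0=a+j(2a).
$$
Note that $a\ge\log2$. The inequality $\ell(M)<\tau(\Delta_0)$ is equivalent to $2\eta<e^{-\Delta_0}$, and hence to
$$4\eta<(1-\eta)(1-\eta+\eta^2)^2 .$$
At $\eta=0.15$ the two sides are $0.6$ and $0.647\ldots$. On $(0,1/2)$ the left side increases and the right side decreases, so the inequality holds for all $\eta\le0.15$. By continuity we can fix $\epsilon>0$, depending only on $\eta$, such that
$$
t:=\ell(M-\epsilon)<\tau(\Delta),\qquad\text{where }\Delta:=\Delta_0+2\epsilon .
$$

*Step 2: small excess loss forces calibration.* The function $k(s)=(1-\eta)\ell(s)+\eta\ell(-s)-H(\eta)$ is strictly convex, with minimum $k(M)=0$. By convexity,
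$$(|s-M|-\epsilon)_+\le C_1k(s),\qquad\text{where }C_1=\epsilon/\min\{k(M-\epsilon),k(M+\epsilon)\}.$$
Define $\zeta_\omega(x)=(|f(x)h_{\phi_\omega}(x)-M|-\epsilon)_+$. Since $F(\theta)-H(\eta)=\mathbb E\,k(f(x)h_{\phi_\omega}(x))$,
$$
\mathbb E_{\omega\sim P}\,\mathbb E_{x\sim P_X}\,\zeta_\omega(x)\le C_1\delta. \tag{5}
$$
Let $q=\sqrt{C_1\delta/\epsilon}$. If $q\ge1$, zero heads prove the theorem, because their hinge loss is $1\le q$. So assume $q<1$.

*Step 3: every large symmetric group of episodes has small variance.* Let $\mathcal N$ be the set of distributions $\nu$ on episodes that are invariant under the involution and satisfy $\nu\le P/q$. It is compact and convex, and it contains $P$. For $\nu\in\mathcal N$, let
$$
\bar\phi=\mathbb E_\nu\phi_\omega,\qquad V=\frac\lambda2\,\mathbb E_\nu\|\phi_\omega-\bar\phi\|^2 .
$$
We show that $V\le\Delta$.

Let $\nu_X$ be the law of a uniformly chosen training input of $\omega\sim\nu$. Then $\nu_X\le P_X/q$. By optimality of $\phi_\omega$ and nonnegativity of the loss,
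$$
\frac\lambda2\|\phi_\omega-\theta\|^2\le\hat{\mathcal L}_S(\bar\phi)+\frac\lambda2\|\bar\phi-\theta\|^2 .
$$
Average this over $\nu$, pairing $\omega$ with $\bar\omega$. We obtain
$$
2V\le\mathbb E_{x\sim\nu_X}\big[\ell(h_{\bar\phi}(x))+\ell(-h_{\bar\phi}(x))\big]. \tag{6}
$$

For each $x$, the sign $f(x)$ is uniform under $\nu$. Thus $\mathbb E_\nu\,\ell(yf(x)M)=a$ for both labels $y$. Since $\ell$ is $1$-Lipschitz, Fact 1 gives
$$
s(x):=\max_y\ell(yh_{\bar\phi}(x))\le a+V+\epsilon+\mathbb E_\nu\zeta_\omega(x).
$$
By (1), the bracket in (6) equals $s(x)+j(s(x))$, and $s(x)\ge\log2$. On $[\log2,\infty)$, the function $s+j(s)$ is nondecreasing and $1$-Lipschitz. Therefore
$$
2V\le a+V+j(a+V)+\epsilon+\mathbb E_{x\sim\nu_X}\mathbb E_{\omega\sim\nu}\,\zeta_\omega(x).
$$
By (5), the last term is at most $C_1\delta/q^2=\epsilon$. So $V\le a+j(a+V)+2\epsilon$. If $V\ge a$, then $j(a+V)\le j(2a)$, and hence $V\le\Delta$. If $V<a$, the same conclusion is immediate.

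*Step 4: one ball suffices.* Apply the minimax theorem to $\frac\lambda2\mathbb E_\nu\|\phi_\omega-c\|^2$, with $\nu\in\mathcal N$ and $c$ in the convex hull of the vectors $\phi_\omega$. By Step 3, there is one center $c$ for which this quantity is at most $\Delta$ for every $\nu\in\mathcal N$. Let $\mathcal B$ be the ball defined by this $c$ and $\Delta$.

Let $Z$ be the event that neither $\phi_\omega$ nor $\phi_{\bar\omega}$ lies in $\mathcal B$. If $P(Z)\ge q$, then $P(\cdot\mid Z)$ belongs to $\mathcal N$ and violates the bound just obtained. So $P(Z)<q$.

*Step 5: the heads.* Take $\psi$ and $C$ from Lemma 2 for these $c$, $\Delta$ and $t$. The constant $C$ depends only on $\eta$, and $\|\psi\|=O_\eta(\sqrt\kappa)$. Define
$$
v_\omega=\begin{cases}v(\phi_\omega)&\text{if }\phi_\omega\in\mathcal B,\\-v(\phi_{\bar\omega})&\text{if }\phi_\omega\notin\mathcal B\text{ and }\phi_{\bar\omega}\in\mathcal B,\\0&\text{if }\omega\in Z.\end{cases}
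$$
Since $\ell$ is decreasing and $1$-Lipschitz, $(\ell(f(x)h_{\phi_\omega}(x))-t)_+\le\zeta_\omega(x)$. In the second case we apply this to $\bar\omega$, whose target is $-f$. Lemma 2 then gives, in all three cases,
$$
\big(1-f(x)\langle v_\omega,\psi(x)\rangle\big)_+\le C\zeta_\omega(x)+C\zeta_{\bar\omega}(x)+\mathbf 1_Z(\omega).
$$
The expectation of the right side is at most $2CC_1\delta+q=2C\epsilon q^2+q\le(2C\epsilon+1)q$, which is $O_\eta(\sqrt\delta)$. Finally, set $v_f=\mathbb E[v_\omega\mid f]$ and use convexity of the hinge loss. ∎

## Appendix D. Details of the Separations

### D.1 Proof of Theorem 3

(a) Let $M=\log((1-\eta)/\eta)$. Fix a smooth odd function $\sigma:\mathbb R\to[-1,1]$ with $\sigma'(0)>0$ and $\sigma=1$ on $[1,\infty)$. Take
$$
h_\phi(x)=M\prod_{i\in x}\sigma(\phi_i),\qquad\theta=0,\qquad\alpha=\frac{8n}{M\sigma'(0)} .
$$
Only singleton inputs contribute to the gradient at zero. One step therefore gives
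$$\phi_i=\frac{4n}K\sum_{k=1}^Ky_k\mathbf 1[x_k=\{i\}] .$$

Let $p\ge1/(2n)$ be the probability of the input $\{i\}$. The variables $s_iy_k\mathbf 1[x_k=\{i\}]$ are independent over $k$ and lie in $[-1,1]$. They have mean at least $0.7p$ and variance at most $p$. By Bernstein's inequality, their average is below $p/2$ with probability at most $e^{-Kp/60}\le e^{-K/(120n)}$.

Outside these $n$ events, $s_i\phi_i\ge1$ for all $i$. Then $h_\phi=Mf_s$, whose loss is $H(\eta)$. In every case the loss is at most $\ell(-M)=\log(1/\eta)$. This proves (a).

(b) Let $\mathbb E_x$ denote the uniform average over $\mathcal X$, which has $2^{n-1}$ elements. Since $\mathbb E_sf_s(x)f_s(x')=\mathbf 1[x=x']$, every feature map satisfies
$$\mathbb E_s\|\mathbb E_xf_s(x)\psi(x)\|^2\le2^{-(n-1)}\|\psi\|^2 .$$
By Cauchy–Schwarz, for any heads $v_s$,
$$
\mathbb E_s\mathbb E_x\big(1-f_s(x)\langle v_s,\psi(x)\rangle\big)_+\ge1-2^{-(n-1)/2}\|\psi\| . \tag{7}
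$$
Take $\delta_\eta=1/(16C_\eta^2)$. Theorem 2 gives hinge loss at most $1/4$ under $P_X$, and hence at most $1/2$ under the uniform distribution. By (7),
$$C_\eta\sqrt\kappa\ge\|\psi\|\ge\tfrac12\,2^{(n-1)/2}.$$
So $\kappa\ge2^n/(8C_\eta^2)$. ∎

**The remarks after Theorem 3.** For the lookup table $h_\phi(x)=\phi_x$, take $\theta=0$ and $\lambda=\delta_\eta/(M^22^{n-1})$. The vector $Mf_s$ has penalty $\delta_\eta/2$, so the excess loss is below $\delta_\eta$ for large $K$. Moreover $\kappa\le1+1/(4\lambda)=O_\eta(2^n)$.

For the model of part (a), the loss is bounded and is $M\sqrt n$-Lipschitz in $(\sigma(\phi_i))_i\in[-1,1]^n$. A covering argument gives uniform convergence at rate $O_\eta(\sqrt{n\log(2nK)/K})$. Comparing with $\phi=s$, any global proximal minimizer has expected excess loss at most $\lambda n/2$ plus a term of this order.

### D.2 Proof of Proposition 1

Take $\lambda=1$, $\theta=0$ and $r=\sqrt{2\Delta}$. Choose $\lambda'\in(0,1)$ and $r_0\in(0,r)$ with $\tau(\lambda'r_0^2/2)\le\tau(\Delta)+\epsilon/2$.

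*The model.* Let $\Gamma(z)=\tau(z)$ for $z\ge0$ and $\Gamma(z)=\log2-z$ for $z\le0$. This is minus the logarithm of the Laplace distribution function. It is convex and $1$-Lipschitz, its derivative is $2$-Lipschitz, and $e^{-\Gamma(z)}+e^{-\Gamma(-z)}=1$.

Let $Q(w)=\|w\|^2/2$ for $\|w\|\le r$, and $Q(w)=r\|w\|-r^2/2$ otherwise. For an ordinary input $x$, let $\Pi_\pm$ project onto the coordinates $s$ with $f_s(x)=\pm1$. Define
$$
z(\phi)=\lambda'\big(Q(\Pi_+\phi)-Q(\Pi_-\phi)\big),\qquad h_\phi(x)=\Gamma(-z(\phi))-\Gamma(z(\phi)).
$$
Then $\ell(yh_\phi(x))=\Gamma(yz(\phi))$. For the tag $s$, define $h_\phi(s)=K^2(\phi_s-r_0)$.

The gradient of $Q$ is the projection onto a ball, and the two blocks of coordinates are orthogonal. So $\nabla z$ is $\lambda'$-Lipschitz and has norm at most $\sqrt2\,r$. By Fact 4, Assumption 1 holds with $\mu=1-\lambda'$ and $\beta=2+4r^2+K^4/4$. Neither depends on the targets.

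*The adapted parameters.* Let $S$ come from task $s$ and contain $k$ tags. The objective is even in every coordinate other than $s$, so these coordinates vanish at its unique minimizer.

If $k=0$, then $\phi_S=0$ and the test loss is at most $\log2+K^2r$. This event has probability $(1-\epsilon)^K$, so its contribution to $F$ tends to zero as $K\to\infty$.

Suppose $k\ge1$. At $\phi_s=w\in[0,r]$, the derivative of $G_S$ along coordinate $s$ is
$$
w+\xi(w)-\frac{kK}{1+e^{K^2(w-r_0)}},\qquad\text{with }|\xi(w)|\le\lambda'w .
$$
For large $K$, this is negative at $r_0$ and positive at $r$, for all $1\le k\le K$. So the minimizer has $w\in(r_0,r)$, and the learner has budget $\Delta$.

The loss on ordinary test examples is $\tau(\lambda'w^2/2)\le\tau(\Delta)+\epsilon/2$. Stationarity gives $1/(1+e^{h_{\phi_S}(s)})\le2r/K$, so the loss on the tag tends to zero. Taking $K$ large, in terms of $\Delta$ and $\epsilon$ only, proves the proposition. The remark about parities that follows it is a consequence of (7). ∎

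**Sharpness of Lemma 1.** In the same model, take $d=2$ and an input with $f_1(x)=1$ and $f_2(x)=-1$. The points $(\pm r,0)$ have $\ell_+=\tau(\lambda'\Delta)$, and the points $(0,\pm r)$ have $\ell_-=\tau(\lambda'\Delta)$. Both pairs have midpoint zero. As $\lambda'\uparrow1$, these losses decrease to $\tau(\Delta)$. So no larger threshold is possible. ∎
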